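# The Exact Limits of Universal Bias Reduction for Smooth Additive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf x_j=\boldsymbol\theta+\boldsymbol\varepsilon_j\in\mathbb R^d$, $j\le n$, where the noise law is unknown and each coordinate has variance at most $\sigma^2$. For additive $f$ with components of smoothness $s$ and norm at most $M$, Zhou, Li and Zhang estimated $f(\boldsymbol\theta)$ with bias $O(dn^{-(s\wedge2)/2})$. We prove that the least possible worst-case bias in their model is $(1+o(1))Md(\sigma/n)^s$, for every $s>0$. We also find, with exact constants, the least bias at a prescribed variance and, for independent coordinates, the minimax risk for every growth rate of $d$. Both are governed by a binary entropy function, and the risk has a transition at $d=4^n$. Finally, we obtain the exact dimension threshold for asymptotic normality and the minimax rates under infinite variance.

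**Keywords:** bias–variance trade-off, additive function, exact minimax constant, heavy tails, spherical harmonics

## 1. Introduction

Consider the measurements
$$\mathbf x_j=\boldsymbol\theta+\boldsymbol\varepsilon_j\in\mathbb R^d,\qquad j=1,\dots,n,\tag{1.1}$$
with i.i.d. centered noise of unknown law. The target is
$$f(\boldsymbol\theta)=\sum_{i=1}^df_i(\theta_i),\tag{1.2}$$
where the $f_i$ are known functions of smoothness $s$. Coordinate biases can accumulate linearly in $d$, so they control the error in high dimensions.

The main theorem of Zhou, Li and Zhang (2023), ZLZ below, gives bias $O(dn^{-(s\wedge2)/2})$ under a variance bound alone. ZLZ deduce asymptotic normality for $d=n^\alpha$ with $\alpha<1$ and $s>1+\alpha$. They attribute the saturation at $s=2$ to the lack of higher moments, and leave open whether $s>1+\alpha$ is needed. We determine how far the bias can be reduced in their model, and at what cost in variance.

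**Related works:** For Gaussian noise, Zhou and Li (2021) obtain bias $O(dn^{-s/2})$. Logarithmic gains from polynomial approximation, with moment-matching lower bounds, appear in Lepski et al. (1999), Cai and Low (2011) and Collier and Comminges (2019).

For general noise, Zhou, Li and Zhang (2021) use a U-statistic expansion at the sample mean. Their bias bound of order $s$ needs $s$ moments, although their central limit theorem needs only two. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) expand at an independent pilot, which may be robust. Applied coordinatewise with a root-$n$ pilot, their remainder bounds have order $dn^{-s/2}$.

For Bernoulli data, minimizing the bias is a problem of polynomial approximation; see Jiao and Han (2020). Tian et al. (2017) and Vinayak et al. (2019) found the resolution $n^{-1}\vee(n\log d)^{-1/2}$ for recovering a population of $d$ Bernoulli means. The work closest to ours is Liu (2027), who attains this resolution for real observations with bounded means and variances. Lee and Kennedy (2026) use the Bernstein–Durrmeyer spectrum to obtain rates for smooth binomial mixing densities. These papers anticipate our orders of magnitude under finite variance. Their rates hold up to unspecified constants and do not cover infinite variance.

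**Major contributions:**

1. Under the assumptions of ZLZ, we find the exact asymptotic bias–variance trade-off. Its endpoint is the bias $Md(\sigma/n)^s$. The order $dn^{-s}$ needs only a first moment.
2. For independent coordinates, we find the exact asymptotic minimax risk with no restriction linking $n$ and $d$. When $\log d\gtrsim n$, unknown noise is strictly harder than known Gaussian noise.
3. Asymptotic normality is attainable if and only if $d=o(n^{s-1}\log^sn)$.
4. We find the minimax rate when only a moment of order $p\in(1,2]$ is bounded.

**Roadmap:** Section 3 constructs the estimators, and Section 4 contains the main theorem. Sections 5 and 6 treat risk, normality and infinite variance. The lemmas are proved in Section 8.

## 2. Preliminaries

**Notation:** We write $\mathrm i$ for the imaginary unit, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for $L^p$ norms. The parameters $s,M,\sigma>0$ and $p$ are fixed. Constants in $\lesssim$ and $\asymp$ may depend on them and on auxiliary parameters fixed within a proof. The relation $a\sim b$ means $a/b\to1$.

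### 2.1. Assumptions on noise

Let $\mathcal P_p$ be the set of laws of $\mathbf x_1$ with arbitrary mean $\boldsymbol\theta$ and $\mathbb E|x_{1,i}-\theta_i|^p\le\sigma^p$ for every $i$. Thus $\mathcal P_2$ is the model of ZLZ. Let $\mathcal P_p^\otimes$ be the subset with independent coordinates.

### 2.2. The function class and the critical frequency

Let $\mathcal F^s(M)$ consist of the real functions
$$\psi(t)=\int e^{\mathrm i\zeta t}\mu_\psi(d\zeta),\qquad\int(1\vee|\zeta|^s)\,|\mu_\psi|(d\zeta)\le M.$$
Let $\mathcal F_d^s(M)$ consist of the sums (1.2) with all $f_i\in\mathcal F^s(M)$. This is the class of ZLZ, with measures and equality allowed. The difference does not affect the results. Our lower bounds use only bounded $\theta_i$, where $\psi$ can be replaced by $(1-\eta)\psi(t)e^{-\eta't^2}$ with $\eta'\ll\eta$ arbitrarily small.

Define $\psi_R$ by restricting $\mu_\psi$ to $[-R,R]$, and put $f_R=\sum_if_{i,R}$. Then
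$$\|\psi-\psi_R\|_\infty\le MR^{-s},\qquad\|\psi_R^{(k)}\|_\infty\le MR^k.\tag{2.1}$$

The function
$$I(\lambda)=(1+\lambda)\log(1+\lambda)+(1-\lambda)\log(1-\lambda)=\sum_{k\ge1}\frac{\lambda^{2k}}{k(2k-1)}$$
is a convex increasing bijection from $[0,1]$ to $[0,\log4]$. For $L\in(0,\infty]$ define the critical frequency
$$\Omega(L)=\frac n\sigma\,I^{-1}\Big(\frac Ln\wedge\log4\Big).\tag{2.2}$$
We have $\Omega(L)\le\sqrt{nL}/\sigma$, with asymptotic equality if $L=o(n)$. For $L\ge n\log4$ we have $\Omega(L)=n/\sigma$.

### 2.3. Laws on a finite set as points of a sphere

Fix $a_1<\dots<a_k$, with $k\ge2$. For $u\in S^{k-1}$, let $P_u$ put mass $u_l^2$ at $a_l$. Write $t(u)$ and $v(u)$ for its mean and variance.

Let $\Pi_\ell$ be the orthogonal projection onto spherical harmonics of degree $2\ell$, for the uniform probability measure. We apply it to functions of $(u_1^2,\dots,u_k^2)$. On these, $\Pi_{\le r}=\sum_{\ell\le r}\Pi_\ell$ projects onto the polynomials of degree at most $r$ in the $u_l^2$.

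Let $\mathbf y$ consist of $N$ independent draws from $P_u$. We write $\mathbb E_u$ for expectation at fixed $u$, and $\mathbb E_*$ when $u$ is uniform. Put
$$\rho_\ell=\prod_{j=0}^{\ell-1}\frac{N-j}{N+k/2+j}.\tag{2.3}$$

## 3. Construction of the estimators

Both estimators are defined for one function $\psi$ and scalar data $x_j=\theta+\epsilon_j$, and then summed over coordinates.

### 3.1. An expansion at the median

Put $U_0=1$ and
$$U_k(t)=\binom nk^{-1}\sum_{|S|=k}\prod_{j\in S}(x_j-t),\qquad G(t)=\sum_{k=0}^m\frac{\psi_R^{(k)}(t)}{k!}U_k(t).$$
We evaluate $G$ at the sample median $\hat c=x_{(\lceil n/2\rceil)}$. With $G_i$ and $\hat c_i$ formed from $f_i$ and coordinate $i$, set
$$g_{R,m}=\sum_{i=1}^dG_i(\hat c_i),\qquad1\le m\le n/8,\quad0<R\le\frac m{50\sigma}.\tag{3.1}$$

**Remark 1.** The expansion $G$ is that of Zhou, Li and Zhang (2021), and the frequency truncation follows Zhou and Li (2019). We change the center to the median because it has a number of finite moments proportional to $n$, even when the noise has only one. This allows $m\asymp n$.

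### 3.2. A spectral estimator

The exact constant at frequencies of order $n$ requires a second construction. Take $\sigma=1$; in general, use the data $x_j/\sigma$ at frequency $\sigma\zeta$.

Fix $\lambda\in(0,1)$ and $\gamma>I(\lambda)$. By continuity we can choose $\lambda'>\lambda$, $\beta>0$, $h>0$ and a multiple $D$ of $h$ such that $\lambda'<1-3\beta$ and
$$(1-3\beta)I\Big(\frac{\lambda'}{1-3\beta}\Big)+2\beta\log\frac{4e}\beta<\gamma,\qquad\lambda^2(1+h^2)<\lambda'^2,\qquad D\ge\frac{16e}\beta.\tag{3.2}$$

Let $b=\lfloor\beta n\rfloor$, and split the data into blocks of sizes $2b+1$, $b-1$ and $N=n-3b$. Let $c_0$ be the median of the first block. For the other observations write $x_j-c_0=Y_j+W_j$, where $Y_j$ is $x_j-c_0$ clipped to $[-D,D]$.

From the second block, relabelled $1,\dots,b-1$, form
$$K^{\rm tail}_\zeta=\sum_{j=0}^{b-1}\frac{(\mathrm i\zeta)^j}{j!}W_1\cdots W_j.$$

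In the third block, round each $Y_j$ independently and without bias to a neighboring point of $\{a_1,\dots,a_k\}=h\mathbb Z\cap[-D,D]$. Call the result $\mathbf y$. Let $\varphi$ be a smooth function of $v(u)$ with values in $[0,1]$, equal to $1$ for $v\le1+h^2/4$ and to $0$ for $v\ge1+h^2$. With $r=\lceil\lambda'n\rceil$, put
$$K^{\rm core}_\zeta=\mathbb E_*\Big[\sum_{\ell\le r}\rho_\ell^{-1}\,\Pi_\ell(\varphi e^{\mathrm i\zeta t})\,\Big|\,\mathbf y\Big].$$
The estimator is
$$\mathcal S(\psi)=\operatorname{Re}\int_{|\zeta|\le\lambda n}e^{\mathrm i\zeta c_0}K^{\rm core}_\zeta K^{\rm tail}_\zeta\,\mu_\psi(d\zeta),\tag{3.3}$$
averaged over the rounding.

The construction rests on the identity $|\nabla t|^2=4v$ on the sphere. It turns a bound on the variance into a bound on the local frequency of $e^{\mathrm i\zeta t}$, and hence on the polynomial degree needed to represent it.

## 4. Bias reduction

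For $V\in(0,\infty]$ define
$$\mathcal B(V)=\sup_{f\in\mathcal F_d^s(M)}\ \inf_T\ \sup_{P\in\mathcal P_2}\big|\mathbb E_PT-f(\boldsymbol\theta)\big|.$$
The infimum is over all estimators that are integrable and satisfy $\operatorname{Var}_P(T/d)\le V$ for every $P\in\mathcal P_2$.

**Theorem 2.** *Let $s>0$, and let $d$ be arbitrary.*

*(i) Let $n\ge8$, $m=\lfloor n/8\rfloor$ and $R=m/(50\sigma)$. For all $f\in\mathcal F_d^s(M)$ and $P\in\mathcal P_1$,*
$$|\mathbb E\,g_{R,m}-f(\boldsymbol\theta)|\le Md\big((50\sigma/m)^s+m2^{-m}\big).$$

*(ii) If $n\to\infty$ and $V=V_n$ satisfies $n^{s\wedge1}V\to\infty$, then*
$$\mathcal B(V)\sim Md\;\Omega\big(\log(n^sV)\big)^{-s}.\tag{4.1}$$
*In particular, $\mathcal B(\infty)\sim Md(\sigma/n)^s$.*

**Remark 3.** There is no saturation at $s=2$. Already $V=1$ gives bias $(1+o(1))Md\,(\sigma^2/(sn\log n))^{s/2}$. Formula (4.1) also shows that bias of order $dn^{-s}$ requires exponentially large variance, and that nothing is gained to first order beyond $V=4^n$.

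For known Gaussian noise, $e^{\mathrm i\zeta\bar x+\sigma^2\zeta^2/2n}$ is unbiased for $e^{\mathrm i\zeta\theta}$. At $\zeta=\lambda n/\sigma$ its second moment is $e^{n\lambda^2}$. For unknown noise, the exponent $\lambda^2$ is replaced by the larger $I(\lambda)$, and frequencies with $\lambda>1$ cannot be reached at all.

**Proof of Theorem 2.** We first compare (3.1) with the expansion at the true mean.

**Lemma 4.** *If $\|\epsilon_1\|_p\le\sigma$ for some $p\ge1$, and $R,m$ are as in (3.1), then $\mathbb EG(\theta)=\psi_R(\theta)$ and $\|G(\hat c)-G(\theta)\|_p\le Mm2^{-m}$.*

With (2.1), this bounds the bias of $g_{R,m}$ by $Md(R^{-s}+m2^{-m})$, which proves (i).

For (ii), put $L=\log(n^sV)\to\infty$. Passing to subsequences, assume $L/n\to\gamma_0\in[0,\infty]$. Fix $\delta\in(0,1/2)$, which we send to zero at the end.

*Upper bound when $\gamma_0=0$.* Let $\Sigma=\operatorname{Cov}(\boldsymbol\varepsilon_1)$, and let $H$ collect the terms of order $k\ge2$ in $\sum_iG_i(\theta_i)$. By Lemma 4,
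$$g_{R,m}=f_R(\boldsymbol\theta)+\langle\nabla f_R(\boldsymbol\theta),\bar{\boldsymbol\varepsilon}\rangle+H+\mathrm{Rem},\qquad\|\mathrm{Rem}\|_2\le Mdm2^{-m}.\tag{4.2}$$

**Lemma 5.** *Let $Z=\sigma^2R^2/(n-m)$. On $\mathcal P_2$, we have $\mathbb EH^2\lesssim d\|\Sigma\|(n^{-2}+n^{-s}e^Z)$. If $s<1$, the second moment of the linear term in (4.2) obeys the same bound.*

Choose
$$R=(1-\delta)\Omega(L),\qquad m=\lceil50\sigma R\rceil.\tag{4.3}$$
For large $n$ we have $\sqrt n\le m=o(n)$ and $Z\le(1-\delta)L$. Also $\|\Sigma\|\le d\sigma^2$, and $|f_{i,R}'|\le M$ if $s\ge1$. Hence
$$\operatorname{Var}(g_{R,m}/d)\lesssim n^{-1}+Ve^{-\delta L}=o(V).$$
The bias is at most $(1+o(1))MdR^{-s}$, as required.

*Upper bound when $\gamma_0>0$.* Here we use (3.3).

**Lemma 6.** *Fix $\lambda\in(0,1)$ and $\gamma>I(\lambda)$. For large $n$, uniformly over $\psi\in\mathcal F^s(M)$ and all scalar laws with variance at most $\sigma^2$,*
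$$|\mathbb E\mathcal S(\psi)-\psi(\theta)|\le M\Big(\frac\sigma{\lambda n}\Big)^s+Mn^{-s-1},\qquad\mathbb E\mathcal S(\psi)^2\le M^2e^{\gamma n}.$$

Choose
$$\lambda=(1-\delta)I^{-1}(\gamma_0\wedge\log4),\qquad I(\lambda)<\gamma<\gamma_0.\tag{4.4}$$
Then $\lambda n/\sigma\sim(1-\delta)\Omega(L)$, and eventually $M^2e^{\gamma n}\le V$. So $\sum_i\mathcal S(f_i)$ has the required bias and variance.

*Lower bound.* We use two-point noise.

**Lemma 7.** *Fix $\delta\in(0,1)$. For every large integer $r$ there are laws $\pi_\pm$ on $[-1,1]$, with equal moments up to order $r$, such that*
$$\pm\int\cos\big((1+\delta)rt\big)\,\pi_\pm(dt)\ge1-\delta.$$
*Let $\mathbb M_\pm$ be the law of $n$ signs that are i.i.d. with mean $t$, given $t$ drawn from $\pi_\pm$. Then $\mathbb M_+=\mathbb M_-$ if $r\ge n$, and $\chi^2(\mathbb M_+\|\mathbb M_-)\le C_\delta e^{-nI(r/n)}$ if $r<n$.*

Take $r=\lceil(1+\delta)\sigma\Omega(L)\rceil$, multiply the signs by $\sigma$, and rescale the priors accordingly. The observations then have variance at most $\sigma^2$. If $r<n$, then $nI(\sigma\Omega(L)/n)=L$, and convexity gives $nI(r/n)\ge(1+\delta)L$. With $\omega=(1+\delta)r/\sigma$ we therefore have, in all cases,
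$$\omega\sim(1+\delta)^2\Omega(L),\qquad\pm\int\cos(\omega\theta)\,d\pi_\pm\ge1-\delta,\qquad\chi^2\lesssim e^{-(1+\delta)L}.\tag{4.5}$$

Let $A=M\omega^{-s}$ and $f_i(t)=A\cos\omega t$, and make all $d$ coordinates of the data equal. Suppose $T/d$ has variance at most $V$ and worst-case bias $B$. We may assume $B\le A$, so its variance under $\mathbb M_-$ is at most $V+4A^2$. Cauchy–Schwarz, used as in Derumigny and Schmidt-Hieber (2023), gives
$$2(1-\delta)A-2B\le\mathbb E_{\mathbb M_+}(T/d)-\mathbb E_{\mathbb M_-}(T/d)\le\sqrt{\chi^2\cdot(V+4A^2)}.$$
If $V=\infty$, then $r\ge n$ and the middle term is zero. Otherwise $V/A^2\lesssim L^se^L$, so the last term is $o(A)$. Thus $B\ge(1-\delta-o(1))A$. Letting $\delta\to0$ completes the proof. ∎

## 5. Minimax risk and asymptotic normality

**Theorem 8.** *For every $s>0$, as $n,d\to\infty$ in any manner,*
$$\sup_{f\in\mathcal F_d^s(M)}\inf_T\sup_{P\in\mathcal P_2^\otimes}\mathbb E(T-f(\boldsymbol\theta))^2\sim M^2\max\Big\{\frac{\sigma^2d}n,\ \frac{d^2}{\Omega(\log d)^{2s}}\Big\}.\tag{5.1}$$

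For normality we allow dependent coordinates. Put $\tau^2=\nabla f(\boldsymbol\theta)^\top\Sigma\nabla f(\boldsymbol\theta)$. Call a sequence of pairs $(f,P)\in\mathcal F_d^s(M)\times\mathcal P_2$ *regular* if $\tau^2\gtrsim d(1\vee\|\Sigma\|)$ and the variables $\langle\nabla f(\boldsymbol\theta),\boldsymbol\varepsilon_1\rangle^2/\tau^2$ are uniformly integrable.

For $\Sigma=\sigma^2\mathrm{Id}$, the first condition is the assumption $\|\nabla f\|\asymp\sqrt d$ of ZLZ, and $\tau$ is their normalization. The second supplies the Lindeberg condition for the triangular array.

**Theorem 9.** *Let $s>1$, $m=\lfloor n/8\rfloor$ and $R=\sqrt{(s-1)n\log n}/(2\sigma)$. If $d=o(n^{s-1}\log^sn)$, then along every regular sequence*
$$\sqrt n\,\big(g_{R,m}-f(\boldsymbol\theta)\big)/\tau\Rightarrow\mathcal N(0,1).$$
*If the condition on $d$ fails, there is a sequence of functions $f$ for which no estimator has this limit along every regular sequence of laws.*

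**Remark 10.** For $d=n^\alpha$ with any $\alpha>0$, the condition is $s\ge1+\alpha$. So the threshold in Remark 7 of ZLZ is essential, equality is allowed, and the restriction $\alpha<1$ is unnecessary.

The second term in (5.1) is asymptotic to $d^2(\sigma^2/(n\log d))^s$ when $\log d=o(n)$. It equals $d^2(\sigma/n)^{2s}$ when $d\ge4^n$.

**Proof of Theorem 8.** Put $L=\log d$, and again assume $L/n\to\gamma_0$.

If $\gamma_0>0$, use $\sum_i\mathcal S(f_i)$ with (4.4). By independence its variance is at most $M^2de^{\gamma n}=o(d^2n^{-2s})$, and Lemma 6 bounds its bias.

If $\gamma_0=0$, use (4.3). Lemma 5 gives $\mathbb EH^2\lesssim dn^{-2}+n^{-s}d^{2-\delta}$, which is negligible compared with the right side of (5.1). The remainder is also negligible, and so is the linear term when $s<1$. For $s\ge1$, define $\kappa_i\in[0,1]$ by $M\kappa_i=\int_{|\zeta|\le R}(1\vee|\zeta|^s)\,d|\mu_{f_i}|$, and let $\bar\kappa$ be their average. Then $|f_{i,R}'|\le M\kappa_i$ and $|f_i-f_{i,R}|\le M(1-\kappa_i)R^{-s}$. Hence
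$$(f_R-f)^2+\mathbb E\langle\nabla f_R,\bar{\boldsymbol\varepsilon}\rangle^2\le(1-\bar\kappa)M^2d^2R^{-2s}+\bar\kappa M^2\sigma^2d/n.$$
This convex combination is at most the larger of $M^2d^2R^{-2s}$ and $M^2\sigma^2d/n$. Letting $\delta\to0$ gives the upper bound in both cases.

For the first lower bound take $f_i=M\sin$ and $P=\mathcal N(t\mathbf 1,\sigma^2\mathrm{Id})$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $F(t)$ below by $(\int F'd\pi)^2/(\mathcal I+\mathcal I_\pi)$, where $\mathcal I$ and $\mathcal I_\pi$ are the Fisher informations of the data and the prior. A fixed smooth prior on $[-\delta,\delta]$ that vanishes at the endpoints and has $\mathcal I_\pi<\infty$ gives $(Md\cos\delta)^2/(nd/\sigma^2+C_\delta)$.

For the second lower bound take $f_i(t)=A\cos\omega t$, and draw the $\theta_i$ independently from the priors in (4.5). Since $d\chi^2\lesssim d^{-\delta}$, the two laws of the data have total variation distance $o(1)$. Put $F=(1-2\delta)Ad$. By Chebyshev's inequality, $\pm f(\boldsymbol\theta)\ge F$ with probability tending to one under the respective priors. We may assume $|T|\le Ad$. Since $(F-T)_+^2+(F+T)_+^2\ge2F^2$, the average of the two Bayes risks is at least $(1-o(1))F^2$. Now let $\delta\to0$. ∎

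**Proof of Theorem 9.** Here $Z\le\frac{s-1}2\log n$. Lemma 5 and the definition of the class give
$$n\mathbb EH^2\lesssim d\|\Sigma\|\big(n^{-1}+n^{(1-s)/2}\big),\qquad n\mathbb E\langle\nabla f-\nabla f_R,\bar{\boldsymbol\varepsilon}\rangle^2\le d\|\Sigma\|M^2R^{2-2s},$$
$$n(f-f_R)^2+n\|\mathrm{Rem}\|_2^2\lesssim\frac{d^2}{n^{s-1}\log^sn}.$$
All three bounds are $o(\tau^2)$. By (4.2), the claim follows from Lindeberg's theorem applied to $\langle\nabla f,\bar{\boldsymbol\varepsilon}\rangle$.

Conversely, suppose $d\gtrsim n^{s-1}\log^sn$ along a subsequence. Then $d/\log^sd\gtrsim n^{s-1}$. Use (4.5) with $L=\log d$ and $\delta=1/4$. For $i\le d/2$ take $f_i(t)=A\cos\omega t$ and $\theta_i\in[-\sigma,\sigma]$. For the other $i$ take $f_i=M\sin$ and $\theta_i=0$. Let all observations be independent with values $\pm\sigma$.

Uniformly over these $\boldsymbol\theta$, we have $\tau^2\asymp d$, and $\langle\nabla f,\boldsymbol\varepsilon_1\rangle/\tau$ has a bounded fourth moment. Every such sequence is therefore regular. An estimator $T$ with the stated limit would thus converge to it uniformly over these $\boldsymbol\theta$. Moreover,
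$$\frac{Ad}{\tau/\sqrt n}\gtrsim\Big(\frac d{n^{s-1}\log^sd}\Big)^{1/2}\gtrsim1.$$
By Chebyshev's inequality, $\pm f(\boldsymbol\theta)\ge Ad/4$ with probability tending to one under the two product priors. So for some $c>0$, eventually $\mathbb P(T>0)\ge\frac12+c$ under the first and $\mathbb P(T>0)\le\frac12-c$ under the second. This is impossible, because the total variation distance tends to zero. ∎

## 6. Noise with infinite variance

**Theorem 11.** *Let $1<p\le2$ and $s>0$. For all sufficiently large $n$ and $d$,*
$$\sup_{f\in\mathcal F_d^s(M)}\inf_T\sup_{P\in\mathcal P_p^\otimes}\|T-f(\boldsymbol\theta)\|_p\asymp\frac{d^{1/p}}{n^{1-1/p}}+\frac d{\big(n^{p-1}(n\wedge\log d)\big)^{s/p}}.$$
*The estimator (3.1) attains this rate.*

**Proof.** Put $a=n^{1-1/p}$, $L=n\wedge\log d$, $m=\lfloor n/8\rfloor$ and $R=caL^{1/p}$, with $c>0$ small.

*Upper bound.* Martingale differences satisfy $\mathbb E|\sum\xi_j|^p\le2\sum\mathbb E|\xi_j|^p$ (von Bahr and Esseen, 1965). The elementary symmetric polynomials obey $e_k=\sum_j\epsilon_je_{k-1}(\epsilon_1,\dots,\epsilon_{j-1})$. Induction gives $\mathbb E|e_k|^p\le(2\sigma^p)^k\binom nk$, and hence
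$$\|U_k(\theta)\|_p/k!\le(3\sigma/a)^k/k!^{1/p}\qquad(k\le m).$$

The series $\sum_{k\ge1}z^k/k!^{1/p}$ is $O(z)$ for $z\le1$. It is always at most $e^{(2z)^p}$, since its $k$th term is at most $2^{-k}e^{(2z)^p}$. Put $z=3\sigma|\zeta|/a$, and integrate against $|\mu_\psi|$ over $|\zeta|\le R$, treating $z\le1$ and $z>1$ separately. For small $c$ this gives
$$\|G(\theta)-\psi_R(\theta)\|_p\lesssim a^{-(s\wedge1)}+a^{-s}e^{(6\sigma c)^pL}\lesssim a^{-1}+a^{-s}d^{(1-1/p)/2}.$$
Summing over independent coordinates multiplies this bound by at most $(2d)^{1/p}$. With Lemma 4 and (2.1), the total error is $O(d^{1/p}/a+dR^{-s})$.

*Lower bound.* Let each entry of the data be $\frac\sigma2q^{-1/p}By$, where $B$ is Bernoulli$(q)$ and $y$ is an independent sign with mean $t_i$. This law lies in $\mathcal P_p^\otimes$, and $\theta_i=\kappa t_i$ with $\kappa=\frac\sigma2q^{1-1/p}$.

First take $q=1/(2nd)$ and $f_i=M\sin$, and compare $t_i\equiv1$ with $t_i\equiv-1$. Under both, all the data vanish with probability at least $1/2$. The targets differ by $2Md\sin\kappa\asymp d^{1/p}/a$, which gives the first term.

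Next take $q=L/n$. Draw the $t_i$ independently from the priors of Lemma 7, with $r=\lceil8L\rceil$ and $\delta=1/4$. Let $f_i(t)=M\omega^{-s}\cos\omega t$, where $\omega=(1+\delta)r/\kappa\asymp R$.

The priors share $r$ moments. So, given the $B$'s, the two laws of the data agree unless some coordinate has more than $r$ nonzero entries. That event is impossible if $L=n$. Otherwise its probability is at most $d\binom nrq^r\le d(e/8)^{8\log d}\to0$. By Chebyshev's inequality, $\pm f(\boldsymbol\theta)\ge Md\omega^{-s}/2$ with probability tending to one under the respective priors. This gives the second term. ∎

## 7. Conclusion

Under a variance bound alone, the single frequency (2.2) determines both the least bias and the high-dimensional part of the minimax risk. Two-point noise is asymptotically least favorable for both. Our estimators require the bound $\sigma$ to be known, and (3.3) is an asymptotic construction that we have not optimized for computation. For $p<2$ we have determined the rates, and the exact constants remain open.

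## 8. Proofs of key lemmas

### 8.1. Proof of Lemma 4

Independence gives $\mathbb EU_k(\theta)=0$ for $k\ge1$, which is the first claim. For the second, translate so that $\theta=0$. Since $U_k'=-kU_{k-1}$, the derivative of $G$ telescopes, as for the dual functionals of de Boor and Fix (1973):
$$G'(t)=\psi_R^{(m+1)}(t)\,U_m(t)/m!.$$

Fix $t>0$ and a set $S$ of $m$ indices. Put $\nu=\lceil n/2\rceil-m$, so that $\nu\ge3n/8\ge3m$. If $|\hat c|\ge t$, then at least $\nu$ observations outside $S$ satisfy $|x_j|\ge t$. The latter event is independent of $(x_j)_{j\in S}$, and its probability is at most $2^n(\sigma/t)^{p\nu}\le(8\sigma/t)^{p\nu}$. Averaging over $S$ gives
$$\big\|U_m(\pm t)\mathbf 1\{|\hat c|\ge t\}\big\|_p\le(\sigma+t)^m\,(1\wedge8\sigma/t)^{3m}.$$

Splitting at $t=8\sigma$ shows that the integral of the right side over $t>0$ is at most $16\sigma(9\sigma)^m$. By Minkowski's inequality and (2.1),
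$$\|G(\hat c)-G(0)\|_p\le32M\sigma R\,\frac{(9\sigma R)^m}{m!}\le Mm\Big(\frac{9e}{50}\Big)^m\le Mm2^{-m}.\qquad∎$$

### 8.2. Proof of Lemma 5

The terms of different orders in $H$ are uncorrelated. At order $k$, the U-statistics of coordinates $i$ and $l$ have covariance $\Sigma_{il}^k/\binom nk$.

Schur's inequality states that $\|A\circ B\|\le\|B\|\max_iA_{ii}$ for positive semidefinite $A,B$. It gives $\|\Sigma^{\circ k}\|\le\sigma^{2k-2}\|\Sigma\|$. With $z=\sigma^2\zeta^2/(n-m)$, Minkowski's inequality now yields
$$\mathbb EH^2\le\frac{\|\Sigma\|}{\sigma^2}\sum_i\sum_{k=2}^m\frac{\sigma^{2k}f_{i,R}^{(k)}(\theta_i)^2}{k!\,(n-m)^k}\le\frac{\|\Sigma\|}{\sigma^2}\sum_i\Big(\int_{|\zeta|\le R}\sqrt{e^z-1-z}\;d|\mu_{f_i}|\Big)^2.$$
We have $e^z-1-z\le z^{s\wedge2}$ for $z\le1$, and $e^z-1-z\le z^se^Z$ for $1<z\le Z$. Both bounds are $\lesssim(n^{-2}+n^{-s}e^Z)(1\vee|\zeta|^s)^2$, which proves the first claim.

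If $s<1$, then $|f'_{i,R}|\le MR^{1-s}$ and $R^{2-2s}/n\lesssim n^{-s}e^Z$. This proves the second. ∎

### 8.3. Two facts on the sphere

We use the notation of Section 2.3. The first fact is the classical Bernstein–Durrmeyer spectrum; see Derriennic (1981) and Griffiths and Spanò (2013).

**Lemma 12.** *On functions of $(u_l^2)$, the operator $g\mapsto\mathbb E_u\big[\mathbb E_*[g\mid\mathbf y]\big]$ equals $\sum_\ell\rho_\ell\Pi_\ell$. In particular,*
$$\mathbb E_*\big|\mathbb E_*[g\mid\mathbf y]\big|^2=\sum_\ell\rho_\ell\|\Pi_\ell g\|_2^2.$$

**Proof.** The vector $(u_l^2)$ is Dirichlet$(\frac12,\dots,\frac12)$. Let $N_l$ be the counts in $\mathbf y$. A monomial $\prod_l(u_l^2)^{j_l}$ of degree $\ell$ has posterior mean
$$\prod_l(N_l+\tfrac12)^{\overline{j_l}}\big/(N+k/2)^{\overline\ell},$$
where bars denote rising factorials. By the factorial moments of the multinomial law, the $\mathbb E_u$-expectation of this is $\rho_\ell$ times the monomial, plus terms of lower degree.

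The operator is self-adjoint. It therefore acts as $\rho_\ell$ on the polynomials of degree $\ell$ that are orthogonal to all lower degrees. ∎

The second fact follows from the standard elliptic iteration of semiclassical analysis (Zworski, 2012).

**Lemma 13.** *Fix a smooth function $\varphi$ of $(u_l^2)$ and constants $c,Q>0$. Put $\nu_\ell=\ell(\ell+k/2-1)$ and $\Lambda=1\vee\ell\vee|\zeta|$. If $|\nu_\ell-\zeta^2v|\ge c\Lambda^2$ on the support of $\varphi$, then*
$$\|\Pi_\ell(\varphi e^{\mathrm i\zeta t})\|_\infty\le C\Lambda^{-Q},$$
*with $C$ independent of $\ell$ and $\zeta$.*

**Proof.** The spherical gradient of $t$ has coordinates $2(a_l-t)u_l$, so $|\nabla t|^2=4v$. The spherical Laplacian $\Delta$ acts on harmonics of degree $2\ell$ as $-4\nu_\ell$.

Let $w=\varphi/(\nu_\ell-\zeta^2v)$, extended by zero off the support of $\varphi$. Then
$$(\tfrac14\Delta+\nu_\ell)(we^{\mathrm i\zeta t})=(\varphi-\varphi_1)e^{\mathrm i\zeta t},\qquad\varphi_1=-\tfrac14\big(\Delta w+2\mathrm i\zeta\nabla t\cdot\nabla w+\mathrm i\zeta w\Delta t\big).$$
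The projection $\Pi_\ell$ annihilates the left side, so $\Pi_\ell(\varphi e^{\mathrm i\zeta t})=\Pi_\ell(\varphi_1e^{\mathrm i\zeta t})$.

The support of $\varphi_1$ lies in that of $\varphi$, and $\|\varphi_1\|_{C^j}\le C_j\Lambda^{-1}\|\varphi\|_{C^{j+2}}$ for every $j$. Iterating gains any fixed power of $\Lambda^{-1}$. Finally, $\|\Pi_\ell g\|_\infty\le(\operatorname{rank}\Pi_\ell)^{1/2}\|g\|_2\lesssim\Lambda^k\|g\|_\infty$. ∎

### 8.4. Proof of Lemma 6

Take $\sigma=1$ and $|\zeta|\le\lambda n$.

*The pilot.* A union bound gives $\mathbb P(|c_0-\theta|>x)\le(2/x)^{2b+2}$. Integrating, $\mathbb E|c_0-\theta|^{2b}\le4^b(1+b)\le8^b$. Thus $\xi=1+(c_0-\theta)^2$ satisfies
$$\mathbb E\xi^b\le16^b.\tag{8.1}$$

*The tail factor.* Let $\bar w=\mathbb E[W_1\mid c_0]$. Since $(|x|-D)_+\le|x|\wedge\frac{x^2}{4D}$, we have $|\bar w|\le\xi/(4D)$ and $\mathbb E[W_1^2\mid c_0]\le\xi$. Taylor's formula, (8.1) and (3.2) give, for large $n$,
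$$\mathbb E\big|\mathbb E[K^{\rm tail}_\zeta\mid c_0]-e^{\mathrm i\zeta\bar w}\big|\le\frac{\mathbb E|n\bar w|^b}{b!}\le\Big(\frac{4en}{Db}\Big)^b\le2^{-b}.\tag{8.2}$$
Conditional Minkowski and the bound $\sum_{j\le b}n^j/j!\le(en/b)^b$ give
$$\mathbb E|K^{\rm tail}_\zeta|^2\le(en/b)^{2b}\,\mathbb E\xi^b\le(4en/b)^{2b}.\tag{8.3}$$

*The core factor.* Given $c_0$, the rounded observations are i.i.d. from some $P_u$, and $\theta=c_0+t(u)+\bar w$. Clipping does not increase variance, and rounding adds at most $h^2/4$. So $\varphi(u)=1$, whatever the value of $c_0$.

By Lemma 12, $\mathbb E_uK^{\rm core}_\zeta=\Pi_{\le r}(\varphi e^{\mathrm i\zeta t})(u)$. For $\ell>r$ we have, on the support of $\varphi$,
$$\nu_\ell-\zeta^2v\ge\big(1-\lambda^2(1+h^2)/\lambda'^2\big)\ell^2.$$
The constant is positive by (3.2). Lemma 13 shows that the harmonic expansion converges uniformly, and summing over $\ell>r$ gives
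$$\big|\mathbb E[K^{\rm core}_\zeta\mid c_0]-e^{\mathrm i\zeta t(u)}\big|\lesssim n^{-s-2}.\tag{8.4}$$

Lemma 12 also gives
$$\mathbb E_*|K^{\rm core}_\zeta|^2=\sum_{\ell\le r}\rho_\ell^{-1}\|\Pi_\ell(\varphi e^{\mathrm i\zeta t})\|_2^2\le1/\rho_r.$$
The statistic $K^{\rm core}_\zeta$ depends only on the counts. When $u$ is uniform, each count vector has probability
$$\frac{N!\,\Gamma(k/2)}{\Gamma(N+k/2)}\prod_l\frac{\Gamma(N_l+1/2)}{N_l!\,\Gamma(1/2)}\ge N^{-C},$$
where $C$ depends only on the fixed number $k$. Hence $|K^{\rm core}_\zeta|^2\le N^C/\rho_r$ for every $\mathbf y$.

Since $I'(x)=\log\frac{1+x}{1-x}$ and $r/N\to\lambda'/(1-3\beta)<1$, a Riemann sum in (2.3) gives $-\log\rho_r=NI(r/N)+o(n)$.

*Combining the factors.* Let $K_\zeta$ be the integrand in (3.3). The bound on $K^{\rm core}_\zeta$, together with (8.3) and (3.2), gives $\mathbb E|K_\zeta|^2\le e^{\gamma n}$ for large $n$. The two factors are independent given $c_0$, so (8.2) and (8.4) give
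$$|\mathbb EK_\zeta-e^{\mathrm i\zeta\theta}|\le Cn^{-s-2}+2\cdot2^{-b}\le n^{-s-1}.$$
Now integrate against $\mu_\psi$, whose total variation is at most $M$, and apply (2.1). Averaging over the rounding preserves the mean and does not increase the second moment. ∎

### 8.5. Proof of Lemma 7

Take $k=2$, $(a_1,a_2)=(-1,1)$ and $N=n$. Then $t$ has the arcsine law, $v=1-t^2$ and $\nu_\ell=\ell^2$. Put $\omega=(1+\delta)r$.

Fix $\eta\in(0,1)$ and an integer $J$ with $(1-\eta)J/(J+1)>1-\delta$. Fix a smooth function $\varphi\ge0$ of $t$, supported in $\{v\ge1/(1+\delta)\}$, with $\mathbb E_*\varphi=1$. Define
$$g_\pm=\varphi\sum_{1\le|j|\le J}(\pm1)^j\Big(1-\frac{|j|}{J+1}\Big)e^{\mathrm ij\omega t},\qquad w_\pm=\eta+(1-\eta)\big(\varphi+g_\pm-\Pi_{\le r}g_\pm\big).$$

Positivity of the Fejér kernel gives $\varphi+g_\pm\ge0$. For $\ell\le r$ and $\zeta=j\omega$ with $j\ne0$, we have $\zeta^2v-\ell^2\ge\delta\zeta^2/(1+\delta)^2$ on the support of $\varphi$. Lemma 13 therefore gives $\|\Pi_{\le r}g_\pm\|_\infty\to0$. For large $r$,
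$$\eta/2\le w_\pm\le C_\delta,\qquad\mathbb E_*w_\pm=1,\qquad\Pi_{\le r}(w_+-w_-)=0.$$

Let $\pi_\pm$ have density $w_\pm$ with respect to the arcsine law. Their moments agree up to order $r$. By the Riemann–Lebesgue lemma,
$$\int\cos(\omega t)\,d\pi_\pm\to\pm(1-\eta)J/(J+1),$$
which gives the required separation.

The density of $\mathbb M_\pm$ with respect to the marginal law of $\mathbf y$ is $\mathbb E_*[w_\pm\mid\mathbf y]\ge\eta/2$. By Lemma 12,
$$\chi^2(\mathbb M_+\|\mathbb M_-)\le\frac2\eta\,\rho_{r+1}\|w_+-w_-\|_2^2\le C_\delta\,\rho_{r+1}.$$
If $r\ge n$, then $\rho_{r+1}=0$. Otherwise, since $I'$ is increasing,
$$-\log\rho_{r+1}=\sum_{j=0}^r\log\frac{n+1+j}{n-j}\ge\sum_{j=1}^rI'(j/n)\ge nI(r/n).\qquad∎$$
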